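\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\newcommand{\pk}[1]{\mathbb{P}\left\{#1\right\}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\hM}{\widehat M}

\begin{document}
\title{\bf\Large Log-Concavity of the Limit Laws for Maxima of\\ Stationary Gaussian Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract:} Let $X$ be a centered stationary Gaussian process with continuous paths. We prove, with no assumption on the correlation function, that every non-degenerate limit law of the affinely normalised maximum of $X$ or $|X|$ over $[0,T]$, as $T\to\infty$, has a log-concave density. The same holds for sequences of processes, provided that the limit type does not change when the horizon is multiplied by a constant. If the correlation of $X$ tends to zero, however slowly, then the law of the maximum is asymptotically log-concave in total variation along a set of horizons of logarithmic density one, whether or not it converges. In the other direction, the law of the maximum of any stationary Gaussian trigonometric polynomial occurs as a limit.

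\section{Introduction}

Let $\{X(t),t\ge0\}$ be a standard stationary Gaussian process, by which we always mean one with mean zero, unit variance and continuous paths. Write $r$ for its correlation function and set $a_T=\sqrt{2\log T}$. If
\begin{equation}\label{local}
r(t)=1-|t|^\alpha+o(|t|^\alpha)\ \text{ as }t\to0,\qquad r(t)<1\ \text{ for }t>0,
\end{equation}
for some $\alpha\in(0,2]$, and if Berman's condition $r(t)\log t\to0$ holds, then $a_T(\sup_{[0,T]}X-b_T)$ has a Gumbel limit for suitable $b_T$; see Leadbetter et al.\ (1983). Mittal and Ylvisaker (1975) showed that slower decay can produce a normal limit or a Gumbel--normal convolution, and that irregular decay produces still other laws. Their conditions were varied by McCormick (1980) and Ho and McCormick (1999), and recently relaxed by Li and Muirhead (2026).

For absolute values, Tan, Hashorva and Peng (2012) obtained the following extension of a theorem of Seleznjev (1991). Here and below, $G$ is a unit Gumbel variable and $W$ is an independent standard normal variable, with distribution function $\Phi$.

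\medskip\noindent{\bf Theorem A.} {\sl Let $X_n$ be standard stationary Gaussian processes with $r_n(t)=1-c_n|t|^\alpha+o(|t|^\alpha)$ uniformly in $n$, where $c_n\to1$, and with $\sup_n\sup_{t\ge\varepsilon}|r_n(t)|<1$ for all $\varepsilon>0$. Let $T(n)\to\infty$. After affine normalisation, $\sup_{[0,T(n)]}|X_n|$ converges in distribution
\begin{itemize}
\item[(i)] to $G+\log\cosh(\sqrt{2\gamma}\,W)$, if $r_n(t)\log t\to\gamma\in(0,\infty)$ uniformly in $n$;
\item[(ii)] to $|W|$, if $\alpha\le1$, each $r_n$ is convex, $r_n(t)\to0$ and $r_n(t)\log t\to\infty$ uniformly in $n$, and $r_n(t)\log t$ is eventually monotone.
\end{itemize}}

These laws are not max-stable. The second has a finite left endpoint and a discontinuous density, and the first contains a summand with an unbounded density. This raises a question: \emph{do the limit laws for maxima of stationary Gaussian processes have a common shape, whatever the dependence?}

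The constraint known so far does not use stationarity. By the inequality of Ehrhard (1983), the distribution function $F$ of a Gaussian supremum has $\Phi^{-1}\circ F$ concave. Bobkov (2008) showed that this property characterises suprema of general Gaussian processes. It permits atoms and densities with several modes. The density of a finite Gaussian maximum is a sum of log-concave functions, a fact used by Giessing (2023), but such a sum need not be log-concave.

We show that stationarity forces the limit laws to be log-concave. The papers cited above identify the limit under particular hypotheses on $r$, whereas our first theorem makes no such hypothesis. Section 2 states the results, and Section 3 contains the proofs.

\section{Main Results}

Throughout, $Y$ stands for either $X$ or $|X|$; all statements hold for both choices. Put
\[
M(T)=\sup_{t\in[0,T]}Y(t),\qquad M^{(j)}(T)=\sup_{t\in[(j-1)T,\,jT]}Y(t),\quad j\ge1.
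\]
A subscript $n$ refers to the process $X_n$, and $\Rightarrow$ denotes convergence in distribution. We call a law \emph{log-concave} if it has a log-concave density.

\begin{theo}\label{T1}
Let $X_n$, $n\ge1$, be standard stationary Gaussian processes, let $T(n)>0$, and let $F$ be a non-degenerate law. Suppose that for every $\lambda\ge1$ there are constants $A_n(\lambda)>0$ and $B_n(\lambda)$ such that
\begin{equation}\label{hyp}
A_n(\lambda)\bigl(M_n(\lambda T(n))-B_n(\lambda)\bigr)\Rightarrow F .
\end{equation}
Then $F$ is log-concave. Moreover, \eqref{hyp} holds in total variation, and all moments converge.
\end{theo}

Taking $X_n=X$ gives the answer for a single process.

\begin{cor}\label{C1}
Let $X$ be any standard stationary Gaussian process. If $A_T(M(T)-B_T)\Rightarrow F$ as $T\to\infty$, with constants $A_T>0$, $B_T$ and with $F$ non-degenerate, then $F$ is log-concave.
\end{cor}

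\noindent{\bf Remarks 2.1.} (a) In particular, $F$ has no atom, its density is bounded and unimodal, and its tails are at most exponential.

(b) Theorem A holds for every sequence $T(n)\to\infty$, so it supplies \eqref{hyp}. Thus $G+\log\cosh(\sqrt{2\gamma}\,W)$ is log-concave, although its second summand is not.

(c) Mean zero and unit variance are not enough without stationarity. Let $Z_i,Z_i',W$ be independent standard normal variables. The maximum of $Z_i$, $i\le n$, and $(Z'_i+W)/\sqrt2$, $i\le n^2$, centered by $\sqrt{2\log n}$, converges to $\max(W,0)/\sqrt2$, which has an atom.

\medskip
In general no limit law need exist. The next result does not assume one. A measurable set $E\subset[2,\infty)$ has logarithmic density one if $\int_{E\cap[2,T]}dt/t\sim\log T$.

\begin{theo}\label{T2}
Let $X$ be a standard stationary Gaussian process with $r(t)\to0$ as $t\to\infty$. There is a set $E$ of logarithmic density one such that the following hold as $T\to\infty$ in $E$.
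\begin{itemize}
\item[(i)] Fix a rational $h>0$ and an integer $k\ge2$. For each $T$ one can construct, on an extension of the probability space, a random variable $B_T$ and unit Gumbel variables $G_1,\dots,G_k$, all independent, such that
\[
M^{(j)}(hT)=B_T+\frac{G_j+o_P(1)}{a_T},\qquad j=1,\dots,k.
\]
\item[(ii)] The total variation distance from the law of $M(T)$ to the set of log-concave laws tends to zero.
\end{itemize}
\end{theo}

\noindent{\bf Remarks 2.2.} Neither \eqref{local} nor a rate of decay is assumed. By (i), at most horizons the strong dependence moves all the block maxima by one common random amount. For instance, $a_T(M^{(1)}(T)-M^{(2)}(T))$ has a logistic limit along $E$, exactly as under Berman's condition. McCormick (1980) obtained a Gumbel limit after an explicit random normalisation, along all horizons, under an averaged regularity condition on $r$.

\medskip
The last theorem shows that the limit laws form an infinite-dimensional family. It is in the spirit of the examples with irregular decay in Mittal and Ylvisaker (1975). With $W_l,W'_l$ independent standard normal variables and $\sum_lc_l^2=1$, let
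\begin{equation}\label{poly}
\zeta(t)=\sum_{l=0}^dc_l\bigl(W_l\cos2\pi lt+W'_l\sin2\pi lt\bigr),\qquad r_\zeta(t)=\sum_{l=0}^dc_l^2\cos2\pi lt .
\end{equation}

\begin{theo}\label{T3}
For every $\zeta$ as in \eqref{poly} and every $\alpha\in(0,2]$ there is a standard stationary Gaussian process $X$, satisfying \eqref{local} and $r(t)\to0$, and there are constants $A_T>0$, $B_T$ such that
\[
A_T\Bigl(\sup_{[0,T]}X-B_T\Bigr)\Rightarrow\sup_{[0,1]}\zeta,\qquad
A_T\Bigl(\sup_{[0,T]}|X|-B_T\Bigr)\Rightarrow\sup_{[0,1]}|\zeta| .
\]
If $r_\zeta>0$ everywhere, then in addition $r(t)\log t\to\infty$.
\end{theo}

\noindent{\bf Remarks 2.3.} (a) The half-normal law of Theorem A(ii) is the case $d=0$. The case $d=1$ gives sums of independent half-normal and Rayleigh variables.

(b) Not every log-concave law is a limit, since limits are unbounded above (Lemma \ref{L4}). We do not identify the exact class. We also leave open whether $M(T)$ itself is log-concave for every $X$ and $T$.

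\section{Further Results and Proofs}

We use three standard facts.
\begin{itemize}
\item If $\mathcal X$ is a Gaussian vector and $K$ is convex, then $x\mapsto\pk{(\mathcal X,x)\in K}$ is log-concave (Pr\'ekopa, 1973).
\item A non-degenerate weak limit of log-concave laws is log-concave (Borell, 1974).
\item The supremum of a bounded centered Gaussian process with variances at most $v$ exceeds its mean by $x$ with probability at most $e^{-x^2/2v}$ (the Borell--TIS inequality).
\end{itemize}
Let $m(T)$ and $\sigma(T)$ be the mean and standard deviation of $M(T)$. Note that $\sigma(T)>0$, because $M(T)\ge X(0)$ is unbounded. Put $\hM(T)=(M(T)-m(T))/\sigma(T)$, and define $\hM^{(j)}(T)$ likewise. The letter $C$ denotes constants that may change from line to line.

\begin{lem}\label{L1}
For times $t_0,t_1,\dots$ and reals $c_1,c_2,\dots$, finite or countable in number, the following functions of $x\in\R$ are log-concave:
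\[
\pk{Y(t_i)\le x+c_i,\ i\ge1},\qquad \pk{Y(t_0)>x;\ Y(t_i)\le x+c_i,\ i\ge1}.
\]
\end{lem}

\begin{proof}
By taking limits we may assume that there are finitely many times. All the constraints are jointly convex in $(X,x)$, except for $|X(t_0)|>x$. When $Y=|X|$, the symmetry $X\mapsto-X$ shows that the second probability is twice the one with this constraint replaced by $X(t_0)>\max(x,0)$, which is convex. Now apply Pr\'ekopa's theorem.
\end{proof}

Probabilities of the second kind are familiar from the theory of the extremal index; see O'Brien (1987). By stationarity, they are differences of distribution functions of maxima. The next lemma combines this with Lindley's recursion.

\begin{lem}\label{L2}
For every $c>0$, the variable $V_c=\sup_{t\ge0}(Y(t)-ct)$ is log-concave.
\end{lem}

\begin{proof}
Since $\E|M(1)|<\infty$, the Borel--Cantelli lemma shows that $V_c$ is finite. It is non-degenerate because $V_c\ge X(0)$. For $q>0$ let $V=\sup_{j\ge0}(Y(jq)-cjq)$. Shifting time by $q$ gives $\pk{V\le x+cq}=\pk{Y(jq)\le x+cjq,\ j\ge1}$. Hence
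\[
\pk{x<V\le x+cq}=\pk{Y(0)>x;\ Y(jq)\le x+cjq,\ j\ge1}.
\]
The right side is log-concave by Lemma \ref{L1}. The left side is $cq$ times the density of $V-cqU$, with $U$ independent and uniform on $[0,1]$. As $q\to0$, this variable converges to $V_c$.
\end{proof}

The following bound supplies compactness. For non-increasing correlations, exponential bounds on an explicit scale were proved by Tanguy (2015).

\begin{lem}\label{L3}
There is an absolute constant $C$ such that $\mathbb P\{|\hM(T)|>x\}\le Ce^{-x/8}$ for all $X$, $T$ and $x\ge0$.
\end{lem}

\begin{proof}
Omit $T$ from the notation, and put $c=\sigma/T$ and $V=(V_c-m)/\sigma$. Then
\[
\hM-1\le V\le\sup_{j\ge1}\bigl(\hM^{(j)}-(j-1)\bigr).
\]
By Chebyshev's inequality, $\pk{V>-3}\ge3/4$ and $\pk{V>5}\le\sum_{i\ge5}i^{-2}<1/4$. The survival function of $V$ is log-concave by Lemma \ref{L2}, so $\pk{V>x}\le3^{-(x-5)/8}$ for $x\ge5$. This bounds the upper tail of $\hM$.

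The distribution function of $\hM$ is log-concave by Lemma \ref{L1}. It is at least $3/4$ at $2$ and at most $1/4$ at $-2$, which bounds the lower tail in the same way.
\end{proof}

Thus every sequence $\hM_n(T(n))$ is tight, its subsequential limits have mean zero and variance one, and all moments converge along convergent subsequences.

\begin{lem}\label{L4}
If $\hM_n(T(n))\Rightarrow\xi$, then $\xi$ is unbounded above. If $\xi$ has a density, the convergence holds in total variation.
\end{lem}

\begin{proof}
Let $F_n$ and $F$ be the distribution functions. By Ehrhard's inequality, $g_n=\Phi^{-1}\circ F_n$ is concave. Choose continuity points $x_1<x_2$ of $F$ with $0<F(x_1)\le F(x_2)<1$. For $x>x_2$, concavity bounds $g_n(x)$ by the line through $(x_1,g_n(x_1))$ and $(x_2,g_n(x_2))$. These lines converge, so $F(x)<1$.

If $F$ has a density, then $g_n\to\Phi^{-1}\circ F$ on $\{F>0\}$. By concavity the derivatives converge almost everywhere there. Hence so do the densities, and Scheff\'e's lemma applies.
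\end{proof}

In the next lemma and in the proof of Theorem \ref{T1}, we rescale time so that $T(n)=1$. We write $m_n=m_n(1)$, $\sigma_n=\sigma_n(1)$, $\hM_n^{(j)}=\hM_n^{(j)}(1)$ and
\[
N_n(\lambda)=\frac{M_n(\lambda)-m_n}{\sigma_n},\qquad\lambda\ge1 .
\]
Since $\hM_n^{(1)}\le N_n(\lambda)\le\max_{j\le\lceil\lambda\rceil}\hM_n^{(j)}$, Lemma \ref{L3} and a union bound give
\begin{equation}\label{ui}
\E N_n(\lambda)^2\le C\log^2(2\lambda).
\end{equation}

\begin{lem}\label{L5}
Suppose that $N_n(\lambda)\Rightarrow\xi+\beta(\lambda)$ for every rational $\lambda\ge1$, where the $\beta(\lambda)$ are constants and $\beta(1)=0$. Then $\xi$ is log-concave.
\end{lem}

\begin{proof}
The variable $\xi$ has mean zero and variance one; let $F$ be its distribution function. By \eqref{ui}, $\beta(\lambda)=\lim_n\E N_n(\lambda)$, so $\beta$ is non-decreasing. It suffices to show that a translate of $\xi$ is a weak limit of log-concave laws.

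\emph{Case 1: $\beta$ is constant on $[2,\infty)$.} For each integer $k\ge2$, the non-negative variable $N_n(k)-N_n(2)$ tends to zero in $L^1$. Fix $c>0$ and put
\[
V_n=\frac{\sup_{t\ge0}(Y_n(t)-c\sigma_nt)-m_n}{\sigma_n},
\]
which is log-concave by Lemma \ref{L2}. We have
\[
N_n(2)-2c\le V_n\le\max\Bigl\{N_n(k),\ \sup_{j>k}\bigl(\hM_n^{(j)}-c(j-1)\bigr)\Bigr\}.
\]
By Lemma \ref{L3}, the last supremum tends to $-\infty$ in probability as $k\to\infty$, uniformly in $n$. Hence $\pk{|V_n-N_n(2)|>2c}\to0$. Letting $c=c_n\to0$ slowly gives $V_n\Rightarrow\xi+\beta(2)$.

\emph{Case 2: $\beta$ is not constant on $[2,\infty)$.} Let $q=q_n$ be the reciprocal of a multiple of $n!$, so small that
\[
\E\sup\{|X_n(s)-X_n(t)|:\ s,t\in[0,n],\ |s-t|\le q\}\le\sigma_n/n .
\]
For $\lambda\in q\mathbb N$ put $H_n(\lambda,x)=\pk{Y_n(jq)\le m_n+\sigma_nx,\ 1\le j\le\lambda/q}$. The choice of $q$ and \eqref{ui} give, for every rational $\lambda\ge1$,
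\begin{equation}\label{L1conv}
\int_\R\bigl|H_n(\lambda,x)-F(x-\beta(\lambda))\bigr|\,dx\to0 .
\end{equation}
By stationarity,
\begin{align*}
g_n(\lambda,x)&:=q^{-1}\bigl(H_n(\lambda,x)-H_n(\lambda+q,x)\bigr)\\
&\phantom{:}=q^{-1}\pk{Y_n(0)>m_n+\sigma_nx;\ Y_n(jq)\le m_n+\sigma_nx,\ 1\le j\le\lambda/q}.
\end{align*}
This function is log-concave in $x$ by Lemma \ref{L1}, and it is non-increasing in $\lambda$. So, for rationals $1\le\lambda_1<\lambda_2<\lambda_3$ and large $n$,
\begin{equation}\label{sandwich}
\frac{H_n(\lambda_2,x)-H_n(\lambda_3,x)}{\lambda_3-\lambda_2}\le g_n(\lambda_2,x)\le\frac{H_n(\lambda_1,x)-H_n(\lambda_2,x)}{\lambda_2-\lambda_1}.
\end{equation}
By \eqref{L1conv}, the integrals in $x$ of the left and right members converge to
\[
s_+=\frac{\beta(\lambda_3)-\beta(\lambda_2)}{\lambda_3-\lambda_2}\qquad\text{and}\qquad s_-=\frac{\beta(\lambda_2)-\beta(\lambda_1)}{\lambda_2-\lambda_1}.
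\]
Thus $s_+\le s_-$, and $\beta$ extends to a non-constant concave function on $(1,\infty)$. Choose a real $\lambda_0>1$ at which $\beta$ is differentiable and $\beta'(\lambda_0)>0$, and take the $\lambda_i$ close to $\lambda_0$.

The left member of \eqref{sandwich} converges in $L^1$ to $s_+p$. Here $p$ is the density of $\xi$ plus an independent uniform variable on $[\beta(\lambda_2),\beta(\lambda_3)]$. Therefore
\[
\limsup_{n\to\infty}\int_\R\Bigl|\frac{g_n(\lambda_2,x)}{s_+}-p(x)\Bigr|\,dx\le\frac{s_-}{s_+}-1 .
\]
As the $\lambda_i$ tend to $\lambda_0$, both $s_+$ and $s_-$ tend to $\beta'(\lambda_0)$, and the law with density $p$ tends weakly to that of $\xi+\beta(\lambda_0)$. Hence the latter law is a weak limit of laws whose densities are multiples of the log-concave functions $g_n(\lambda_2,\cdot)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
Apply the convergence of types theorem along any subsequence on which $\hM_n(\lambda)$ converges. It shows that $A_n(\lambda)\sigma_n(\lambda)$ tends to the standard deviation of $F$, and that $A_n(\lambda)(m_n(\lambda)-B_n(\lambda))$ tends to its mean. So $\hM_n(\lambda)\Rightarrow\xi$ for every $\lambda\ge1$, where $\xi$ has the standardised version of the law $F$. By Lemmas \ref{L3} and \ref{L4}, it remains only to prove that $\xi$ is log-concave.

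By \eqref{ui}, we may pass to a subsequence along which, for all rational $\lambda\ge1$,
\[
\sigma_n(\lambda)/\sigma_n\to\kappa(\lambda)\le C\log(2\lambda),\qquad \E N_n(\lambda)\to\beta(\lambda).
\]
Then $N_n(\lambda)\Rightarrow\kappa(\lambda)\xi+\beta(\lambda)$, and these limits increase stochastically with $\lambda$. Since $\xi$ is unbounded above, a comparison of high quantiles shows that $\kappa$ is non-decreasing. Also $\kappa(1)=1$.

For each integer $j\ge2$ there is $\lambda_j\in\{1,j,j^2,\dots\}$ with $\kappa(j\lambda_j)\le(1+1/j)\kappa(\lambda_j)$, since otherwise $\kappa$ would grow at least like a positive power. By monotonicity, $\kappa(\lambda\lambda_j)/\kappa(\lambda_j)\to1$ for every rational $\lambda\ge1$. Choose $n_j\to\infty$ so fast that, for every such $\lambda$,
\[
\hM_{n_j}(\lambda\lambda_j)\Rightarrow\xi,\qquad \sigma_{n_j}(\lambda\lambda_j)/\sigma_{n_j}(\lambda_j)\to1 .
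\]
The bound \eqref{ui} applies to the processes $X_{n_j}(\lambda_j\,\cdot)$. Along a further subsequence, their variables $N(\lambda)$ therefore have convergent means. These processes then satisfy the hypothesis of Lemma \ref{L5}, with the same $\xi$.
\end{proof}

For Theorem \ref{T2} we need to describe the highest peaks. For independent samples, the description below reduces to the classical fact that the excesses over a high order statistic are nearly independent exponentials. We use the convention $\max\emptyset=0$.

\begin{lem}\label{L6}
Suppose that $r(t)\to0$, and fix $k\ge2$, $K\ge1$ and $\varepsilon>0$. For all large $T$ there exist, on an extension of the probability space, a random variable $B$, random labels $\ell_1,\dots,\ell_K\in\{1,\dots,k\}$, and independent unit exponential variables $e_1,\dots,e_K$, independent of $(B,\ell_1,\dots,\ell_K)$, such that with probability at least $1-\varepsilon$
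\begin{equation}\label{peaks}
\Bigl|a_T\bigl(M^{(j)}(T)-B\bigr)^+-\max\{e_i:\ell_i=j\}\Bigr|\le\varepsilon,\qquad j=1,\dots,k.
\end{equation}
\end{lem}

\begin{proof}
Write $u=a_T$ and let $\eta>0$ be small. Implied constants in $O(\cdot)$ depend only on $k$ and $K$, and $o(1)$ refers to $T\to\infty$ with $\eta$ fixed. Choose $\delta>0$ with $r\ge1-\eta^2/4$ on $[0,\delta]$, and $L>\delta$ with $|r|\le\eta$ on $[L-\delta,\infty)$. Put $\varrho=\sup_{t\ge\eta\delta}|r(t)|$. Then $\varrho<1$, because $|r(t_0)|=1$ would imply $|r(nt_0)|=1$ for all $n$.

\emph{Step 1: sites.} Let $t_p=\theta+p\delta$, $p\in\mathbb Z$. Consider those cells $I_p=[t_p,t_p+(1-\eta)\delta]$ that are contained in one of the $k$ blocks $[(j-1)T,jT]$. Since $M(T)\to\infty$ in probability, the leftmost maximiser in a block is within $\delta$ of its ends with probability $o(1)$. Averaging over $\theta\in[0,\delta)$, we can choose $\theta$ so that
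\begin{equation}\label{cells}
\pk{\text{each }M^{(j)}(T)\text{ is attained in a cell of block }j}\ge1-k\eta-o(1).
\end{equation}
A \emph{site} is a pair $i=(p,s)$, where $s=1$ if $Y=X$ and $s=\pm1$ if $Y=|X|$. Put $Y_i=\sup_{I_p}sX$ and $w_i=sX(t_p)$. The distance between two sites is the distance between their points $t_p$.

Choose $\gamma\in(0,\eta)$ with $2(1-\gamma)^2>1+\varrho$. Let $\mathcal G$ be the event that
\begin{itemize}
\item[(a)] $Y_i-w_i\le\eta u$ and $Y_i\le(1+\gamma)u$ for all sites $i$;
\item[(b)] at least $K+1$ sites have $Y_i\ge(1-\gamma)u$;
\item[(c)] any two distinct sites with $Y_i\ge(1-\gamma)u$ are more than $2L$ apart.
\end{itemize}
We claim that $\mathbb P(\mathcal G)\to1$. For (a), use Borell--TIS and a union bound, noting that increments within a cell have variance at most $\eta^2/2$. For (b), split a block into $K+1$ equal parts. In each part, apply Slepian's inequality to the $w_i$ along a subgrid so sparse that all correlations are below $\gamma$.

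For (c), let $i\ne i'$. The sum $Y_i+Y_{i'}$ is the supremum of a centered Gaussian field with variances at most $2+2\varrho$, and its mean is bounded. So it exceeds $2(1-\gamma)u$ with probability at most $T^{-2(1-\gamma)^2/(1+\varrho)+o(1)}=o(1/T)$. The number of pairs within distance $2L$ is linear in $T$, and the claim follows.

\emph{Step 2: conditioning on a fixed set of sites.} Let $J$ be a set of $K$ sites that are pairwise more than $L$ apart, listed in time order. Let $B_J$ be the largest $Y_i$ among the sites more than $L$ away from every member of $J$. Put
\[
w=(w_i)_{i\in J},\qquad Z_J=(Y_i-B_J)_{i\in J}.
\]
The covariance matrix of $w$ is $\Sigma=I+O(\eta)$. Write $X(t)=\langle\phi(t),w\rangle+R(t)$, where $\phi(t)=\Sigma^{-1}\mathrm{Cov}(w,X(t))$ and the process $R$ is independent of $w$. On the cell of a site $i=(p,s)\in J$, the vector $s\phi(t)$ is within $O(\eta)$ of the $i$th coordinate vector. On the cells defining $B_J$, we have $\phi(t)=O(\eta)$.

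Given $R$, both $B_J$ and $Z_J-w$ are therefore $O(\eta)$-Lipschitz functions of $w$. For small $\eta$, the map $w\mapsto Z_J$ is a bi-Lipschitz bijection of $\R^K$, with Jacobian $1+O(\eta)$ almost everywhere. In particular $Z_J$ has a density. Let $w^0$ be the zero of this map, and let $B_J^0$ be the value of $B_J$ at $w^0$. Both depend only on $R$. With $z=uZ_J$ we have
\begin{equation}\label{lip}
u(w-w^0)=z+O(\eta|z|),\qquad u|B_J-B_J^0|=O(\eta|z|).
\end{equation}

For a constant $C_1=C_1(K)$ to be fixed in Step 3, put
\[
\mathcal A_J=\{Z_J\in(0,\infty)^K,\ |w^0-u\mathbf 1|\le C_1\eta u\}.
\]
When $|w^0-u\mathbf 1|\le C_1\eta u$, \eqref{lip} gives
\[
\tfrac12\langle\Sigma^{-1}w,w\rangle-\tfrac12\langle\Sigma^{-1}w^0,w^0\rangle=\sum_iz_i+O(\eta|z|)+\vartheta,\qquad0\le\vartheta\le O(|z|^2/u^2).
\]
So, given $R$ and $\mathcal A_J$, the law of $z$ is within $O(\eta)+o(1)$ in total variation of the law $\mu$ of $K$ independent unit exponentials. This bound is uniform in $J$ and $R$.

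\emph{Step 3: summing over $J$.} On $\mathcal G$, let $J^*$ consist of the $K$ highest sites. By (b) and (c), they are more than $2L$ apart, and $B_{J^*}$ is the $(K+1)$st highest value. Ties with this value have probability zero, since each $Z_J$ has a density. By (a) and (b), both $|Z_{J^*}|$ and $|w-u\mathbf 1|$ are $O(\eta u)$. By \eqref{lip}, $\mathcal A_{J^*}$ thus occurs if $C_1$ is large enough.

No other $\mathcal A_J$ occurs on $\mathcal G$. Indeed, by (c), one of the $K+1$ highest sites is more than $L$ away from all of $J$. So $B_J$ is at least the $(K+1)$st highest value, and $Z_J\in(0,\infty)^K$ forces $J=J^*$.

Even off $\mathcal G$, the event $\mathcal A_J$ forces every member of $J$ to be among the $2K(2L/\delta+1)$ highest sites. The number of events $\mathcal A_J$ that occur is thus bounded independently of $T$, and $\sum_J\mathbb P(\mathcal A_J\setminus\mathcal G)\to0$.

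Put $B=B^0_{J^*}$ and $z^*=uZ_{J^*}$ on $\mathcal G$, and define $(J^*,B,z^*)$ arbitrarily elsewhere. Summing the conclusion of Step 2 over $J$ shows that the law of $(J^*,B,z^*)$ is within $O(\eta)+o(1)$ in total variation of the product of the law of $(J^*,B)$ with $\mu$. A maximal coupling conditional on $(J^*,B)$ now gives a vector $e$ with law $\mu$, independent of $(J^*,B)$, such that $\pk{e\ne z^*}=O(\eta)+o(1)$.

Let $\ell_i$ be the block containing the $i$th member of $J^*$. On the intersection of $\mathcal G$ with the event in \eqref{cells},
\[
u\bigl(M^{(j)}(T)-B_{J^*}\bigr)^+=\max\{z_i^*:\ell_i=j\},\qquad j=1,\dots,k.
\]
By \eqref{lip}, replacing $B_{J^*}$ by $B$ costs $O(\eta|z^*|)$. Taking $\eta$ small proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
For $k\ge2$ define
\[
\Delta_k(T)=a_T\bigl(m(kT)-m(T)\bigr)-\log k .
\]
We show that $\Delta_k$ is asymptotically bounded below by a relative entropy, and that the growth of $m$ forces it to vanish at most horizons.

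\emph{The entropy bound.} Let $K=K(T)\to\infty$ so slowly that Lemma \ref{L6} applies with $\varepsilon=1/K$. Let $K_j$ be the number of labels equal to $j$. On the event \eqref{peaks},
\[
a_T\bigl(M(kT)-M^{(j)}(T)\bigr)\ge\max_ie_i-\max\{e_i:\ell_i=j\}-2/K .
\]
Off this event the left side is still non-negative, and by the Cauchy--Schwarz inequality the complement contributes $O(K^{-1/2}\log K)$ to $\E\max_ie_i$. Given the labels, the difference of the two maxima has mean
\[
\sum_{K_j<i\le K}\frac1i\ge\log\frac{K+1}{K_j+1}.
\]
Put $p_j=(K_j+1)/(K+k)$, so that $\sum_jp_j=1$. Taking expectations and averaging over $j$ gives
\begin{equation}\label{entropy}
\Delta_k(T)\ge\E\Bigl\{\frac1k\sum_{j=1}^k\log\frac1{kp_j}\Bigr\}-o(1).
\end{equation}
The expression in braces is the relative entropy of the uniform distribution with respect to $(p_j)$. Hence $\liminf_T\Delta_k(T)\ge0$. By Pinsker's inequality, $K_j/K\to1/k$ in probability along any sequence $T\to\infty$ on which $\Delta_k(T)\to0$.

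\emph{The set $E$.} Borell--TIS and a union bound over unit intervals give $0\le m(T)\le a_T+O(1)$. Therefore
\[
\int_2^T\bigl(m(kt)-m(t)\bigr)\frac{dt}t\le\int_T^{kT}m(t)\frac{dt}t\le a_T\log k+O(1).
\]
On the other hand, $\int_2^Tdt/(ta_t)=a_T-a_2$. It follows that $\int_2^T\Delta_k(t)\,dt/(ta_t)$ is bounded above. As the negative part of $\Delta_k$ tends to zero,
\[
\int_2^T|\Delta_k(t)|\frac{dt}t\le a_T\int_2^T\frac{|\Delta_k(t)|}{a_t}\frac{dt}t=o(a_T^2)=o(\log T).
\]
So each of the countably many functions $\min(1,|\Delta_k(ht)|)$, with $k\ge2$ and $h>0$ rational, has logarithmic mean zero. The same is true of a sum of them with positive summable weights. A bounded non-negative function with mean zero tends to zero along a set of density one (the Koopman--von Neumann lemma). We obtain a set $E$ of logarithmic density one along which $\Delta_k(hT)\to0$ for all such $k$ and $h$.

\emph{Proof of (i).} Use the above construction at the horizon $hT$, with $T\in E$. Given $B$ and the labels, the variables $e^{(j)}=\max\{e_i:\ell_i=j\}$ are independent, with distribution functions $(1-e^{-x})^{K_j}$. Put
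\[
G_j=-\log\bigl(-K_j\log(1-e^{-e^{(j)}})\bigr),
\]
taking a fresh Gumbel variable if $K_j=0$. The $G_j$ are independent unit Gumbel variables, independent of $B$. Since $K_j/K\to1/k$, we have $e^{(j)}=\log(K/k)+G_j+o_P(1)$. This tends to infinity, so the positive part in \eqref{peaks} can be dropped. As $a_{hT}/a_T\to1$, (i) holds with $B_T=B+a_{hT}^{-1}\log(K/k)$.

\emph{Proof of (ii).} Let $T=T(n)\to\infty$ in $E$. Passing to a subsequence, we may assume that $\hM(T)\Rightarrow\xi$. For a rational $\lambda=k/q>1$, with $k$ and $q$ integers, apply (i) with $h=1/q$. This gives
\[
M(T)=B_T+\frac{\log q+G+o_P(1)}{a_T},\qquad M(\lambda T)=B_T+\frac{\log k+G'+o_P(1)}{a_T},
\]
where each of $G$ and $G'$ is a unit Gumbel variable independent of $B_T$. By the first formula, $a_T(M(T)-m(T))$ cannot tend to zero in probability along any subsequence. So we may also assume that $1/(a_T\sigma(T))\to c\in[0,\infty)$. Comparing the two formulas yields
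\[
\frac{M(\lambda T)-m(T)}{\sigma(T)}\Rightarrow\xi+c\log\lambda .
\]
By Lemma \ref{L5}, $\xi$ is log-concave. By Lemma \ref{L4}, $\hM(T)\to\xi$ in total variation. Every sequence tending to infinity in $E$ has such a subsequence, which proves (ii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
Following Mittal and Ylvisaker (1975), we split off a component that varies slowly over $[0,T]$. Put $\omega_i=i^{-1/2}-(i+1)^{-1/2}$ and
\[
\rho(t)=\sum_{i\ge1}\omega_ie^{-t^2/4^i},\qquad r(t)=\tfrac12e^{-|t|^\alpha}+\tfrac12\rho(t)r_\zeta(t).
\]
Then $r$ is a correlation function tending to zero. It satisfies \eqref{local} after a linear change of time, which does not affect the conclusion. For large $t$ we have $\rho(t)\ge(\log t)^{-1/2}/C$, so $r(t)\log t\to\infty$ if $r_\zeta>0$.

Let $J=\lceil\log_2T\rceil$. Write $X=U+V$ with $U,V$ independent and stationary, where $V$ has covariance $\frac12r_\zeta(t)\sum_{i>J}\omega_ie^{-t^2/4^i}$. The variance of $V$ is $s^2=\frac12(J+1)^{-1/2}$, and that of $U$ is $v=1-s^2$. Note that $s\asymp a_T^{-1/2}$, so $(\log a_T)/a_T=o(s)$.

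We can realise $V/s$ by replacing the $W_l,W'_l$ in \eqref{poly} by independent smooth standard stationary processes, with correlation $(J+1)^{1/2}\sum_{i>J}\omega_ie^{-t^2/4^i}$. Their derivatives have variance $O(J^{-1}T^{-2})$. Building $\zeta$ from their values at time zero, we get
\begin{equation}\label{frozen}
\sup_{[0,T]}|V-s\zeta|=o_P(s).
\end{equation}
Let $N=\lfloor T\rfloor$. We claim that, for each fixed $\theta\in[0,1)$,
\begin{equation}\label{claim}
\sup_{[0,T]}|U|\le\sqrt v\,a_T+o_P(s),\qquad\max_{0\le i<N}U(\theta+i)\ge\sqrt v\,a_T-o_P(s).
\end{equation}

For the first bound, use a grid of mesh $q=a_T^{-6/\alpha}$. We have $\E(U(t)-U(t'))^2\le C|t-t'|^\alpha$ for $|t-t'|\le1$, uniformly in $T$. By Dudley's bound and Borell--TIS, the largest oscillation of $U$ over a grid interval is $O_P(a_T^{-2})$. With probability tending to one, the maximum of $|U|$ on the grid is at most
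\[
\sqrt{2v\log(2T/q)}=\sqrt v\,a_T+O((\log a_T)/a_T).
\]

For the second bound, the correlation of $U$ at an integer $t\ge1$ is
\[
\bar r(t)=\frac1{2v}\Bigl(e^{-t^\alpha}+\sum_{i\le J}\omega_ie^{-t^2/4^i}\Bigr),
\]
which lies in $[0,3/4]$ for large $T$. If $N^{1/8}\le t\le N$, the terms with $4^i<t$ sum to at most $e^{-t}$, and the other terms have $\omega_i\le CJ^{-3/2}$. Hence $\bar r(t)\le CJ^{-3/2}\log(eN/t)$ in this range.

Define $x>0$ by $x^2=2\log N-\frac54\log\log N$. Then $\Phi(x)^N\to0$ and $x=a_T-o(s)$. The normal comparison lemma (Leadbetter et al., 1983, Section 4.2) gives
\[
\pk{\max_{0\le i<N}U(\theta+i)\le\sqrt v\,x}\le\Phi(x)^N+CN\sum_{t=1}^N\bar r(t)e^{-x^2/(1+\bar r(t))}.
\]
The terms with $t<N^{1/8}$ contribute at most $N^{9/8-8/7+o(1)}\to0$. For the other terms, $e^{x^2\bar r(t)}\le(eN/t)^{1/2}$ when $T$ is large. They contribute at most
\[
C(\log N)^{5/4}J^{-3/2}\,\frac1N\sum_{t=1}^N\Bigl(\frac{eN}t\Bigr)^{1/2}\log\frac{eN}t=O\bigl((\log N)^{-1/4}\bigr).
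\]
This proves \eqref{claim}.

By \eqref{frozen} and the first bound in \eqref{claim}, $\sup_{[0,T]}X\le\sqrt v\,a_T+s\sup_{[0,1]}\zeta+o_P(s)$. The second bound and the periodicity of $\zeta$ give $\sup_{[0,T]}X\ge\sqrt v\,a_T+s\zeta(\theta)-o_P(s)$ for each $\theta$. Letting $\theta$ range over finer and finer finite sets, we obtain
\[
s^{-1}\Bigl(\sup_{[0,T]}X-\sqrt v\,a_T\Bigr)=\sup_{[0,1]}\zeta+o_P(1).
\]
The same holds with $(-X,-\zeta)$ in place of $(X,\zeta)$. Taking the larger of the two gives the statement for $|X|$.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{Bob} Bobkov, S.G., A note on the distributions of the maximum of linear Bernoulli processes. Electron. Commun. Probab., 2008, 13: 266--271.
\bibitem{Bor} Borell, C., Convex measures on locally convex spaces. Ark. Mat., 1974, 12: 239--252.
\bibitem{Ehr} Ehrhard, A., Sym\'etrisation dans l'espace de Gauss. Math. Scand., 1983, 53: 281--301.
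\bibitem{Gie} Giessing, A., Anti-concentration of suprema of Gaussian processes and Gaussian order statistics. arXiv:2310.12119, 2023.
\bibitem{HM} Ho, H.C., McCormick, W.P., Asymptotic distribution of sum and maximum for Gaussian processes. J. Appl. Probab., 1999, 36: 1031--1044.
\bibitem{LLR} Leadbetter, M.R., Lindgren, G., Rootz\'en, H., Extremes and Related Properties of Random Sequences and Processes. Springer, New York, 1983.
\bibitem{LM} Li, J., Muirhead, S., The maximum of a strongly correlated Gaussian process. arXiv:2605.20700, 2026.
\bibitem{McC} McCormick, W.P., Weak convergence for the maxima of stationary Gaussian processes using random normalization. Ann. Probab., 1980, 8: 483--497.
\bibitem{MY} Mittal, Y., Ylvisaker, D., Limit distributions for the maxima of stationary Gaussian processes. Stochastic Process. Appl., 1975, 3: 1--18.
\bibitem{OB} O'Brien, G.L., Extreme values for stationary and Markov sequences. Ann. Probab., 1987, 15: 281--291.
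\bibitem{Pre} Pr\'ekopa, A., On logarithmic concave measures and functions. Acta Sci. Math. (Szeged), 1973, 34: 335--343.
\bibitem{Sel} Seleznjev, O.V., Limit theorems for maxima and crossings of a sequence of Gaussian processes and approximation of random processes. J. Appl. Probab., 1991, 28: 17--32.
\bibitem{THP} Tan, Z., Hashorva, E., Peng, Z., Asymptotics of maxima of strongly dependent Gaussian processes. J. Appl. Probab., 2012, 49: 1106--1118; arXiv:1404.5736.
\bibitem{Tan} Tanguy, K., Some superconcentration inequalities for extrema of stationary Gaussian processes. Statist. Probab. Lett., 2015, 106: 239--246.
\end{thebibliography}
\end{document}
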